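# A Short Unified Proof of Improvement by Truncation in Estimation of a Normal Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns estimation of a positive definite covariance matrix in the normal multivariate linear model. Tsukuma and Kubokawa established a key inequality, valid for every ordering of the dimension, the error degrees of freedom and the number of mean vectors. They deduced that a class of estimators is improved under their intrinsic loss by a truncation based on the mean statistic. We give an elementary proof of both results. After a block change of variables, each quadratic form in the inequality is conditionally a mixture of central chi-square variables, and the inequality follows by taking means. The proof needs no integration by parts, differentiation of eigenvalues or zonal polynomials, and the weight functions need only be measurable. It also bounds the gain from truncation from below. The gain is strict when the original risk is finite and truncation occurs with positive probability.

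*AMS 2020 subject classifications:* Primary 62H12, Secondary 62C15.

*Key words and phrases:* chi-square mixture, conditioning, high dimension, Moore-Penrose inverse, truncated estimator.

## 1 Introduction

An estimator of a normal covariance matrix can often be improved by using the statistic that estimates the mean. Stein (1964) discovered this for a single variance. Multivariate versions were obtained through conditional arguments by Sinha and Ghosh (1987), Perron (1990) and Kubokawa and Srivastava (2003), and through the Stein-Haff identity by Kubokawa and Tsai (2006). These works require a nonsingular Wishart matrix. Tsukuma and Kubokawa (2014) removed that restriction, and our purpose is to give a short proof of their result.

To state the problem, let $X=(X_1,\dots,X_m)^t$ and $Y=(Y_1,\dots,Y_n)^t$, where all the rows are independent and

$$
X_i\sim\mathcal N_p(\theta_i,\Sigma),\qquad Y_j\sim\mathcal N_p(0,\Sigma). \tag{1.1}
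$$

The matrix $\Theta=(\theta_1,\dots,\theta_m)^t$ and the positive definite matrix $\Sigma$ are unknown, and $n$, $p$, $m$ are arbitrary positive integers. Put $V=Y^tY$, with Moore-Penrose inverse $V^+$. The risk of an estimator $\widehat\Sigma$ is the expectation of the intrinsic loss

$$
L_V(\widehat\Sigma,\Sigma)=\mathrm{tr}\big[(\widehat\Sigma-\Sigma)\Sigma^{-1}(\widehat\Sigma-\Sigma)V^+\big]\ge0. \tag{1.2}
$$

The main result of Tsukuma and Kubokawa (2014) consists of a key inequality, their Theorem 3.1, and the resulting dominance of truncated estimators, their Theorem 3.3. Our numbering and comparisons refer to the discussion paper. Their proof follows the method of Kubokawa and Tsai (2006) and splits the left side of the inequality into two terms. The first is evaluated by a Stein-Haff identity for a possibly singular Wishart matrix, which rests on the calculus of Tsukuma and Kubokawa (2015). The second requires Stein's identity, a hypergeometric function of matrix argument, positivity of the coefficients of zonal polynomials, and derivatives of eigenvalues. The derivatives of the weight functions cancel when the two terms are added. We know of no earlier proof by another method that covers all $n$, $p$ and $m$.

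The present proof keeps the two terms together. Write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$, and set

$$
k=n\wedge p,\qquad \ell=k\wedge m,\qquad N=(n\vee p)+m=n+p+m-k.
$$

There are three steps.

1. We condition so that only a $k\times k$ block $G$ of the data remains random. The Jacobian contributes $|\det G|^{N-k}$, whichever of $n$ and $p$ is larger.
2. A linear change of $G$ makes each quadratic form in the inequality depend on a single row.
3. A determinant is linear in each row, so polar coordinates in that row give a mixture of the laws $\chi^2_N,\chi^2_{N+2},\dots$, whose mean is at least $N$.

The individual devices are classical. Conditioning combined with a chi-square mixture is the idea of Stein (1964). Simultaneous diagonalization is the usual route to the distribution of determinantal roots (Anderson (2003, Chapter 13)). Pairing a vector with its negative to handle the unknown mean is familiar from positive-part estimators (Anderson (2003, Section 3.5); see also Tsukuma and Kubokawa (2015)). For the generalized variance, Sinha (1976) avoided the zonal polynomials used by Shorrock and Zidek (1976). The contribution here is a choice of conditioning under which these devices prove the whole inequality, in high and low dimensions at once.

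Section 2 proves the key inequality and the dominance theorem, without using any result of the papers above. Section 3 recovers the extensions of Tsukuma and Kubokawa (2014) to mixed models and to the precision matrix.

## 2 Dominance Results for the Covariance Matrix

### 2.1 Notation and preliminaries

Almost surely $Y$ has rank $k$. Write $V=HLH^t$, where $H$ is $p\times k$ with $H^tH=I_k$ and $L$ is diagonal and positive definite. Then $V^+=HL^{-1}H^t$, and $HH^t$ is the orthogonal projection onto the row space of $Y$.

Given $Y$, the $m\times k$ matrix $XHL^{-1/2}$ has a density, so it has $\ell$ distinct positive singular values almost surely. Hence

$$
L^{-1/2}H^tX^tXHL^{-1/2}=PFP^t,\qquad F=\mathrm{diag}(f_1,\dots,f_\ell),
$$

where $f_1>\dots>f_\ell>0$ and $P$ is $k\times\ell$ with $P^tP=I_\ell$. Put

$$
Q=(q_1,\dots,q_\ell)=HL^{1/2}P,
$$

so that $VV^+Q=Q$ and $Q^tV^+Q=I_\ell$. The estimators under study are

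$$
\widehat\Sigma(\Psi)=c_0(V+Q\Psi Q^t),\qquad c_0=1/(n\vee p), \tag{2.1}
$$

where $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_\ell)$ and the $\psi_i$ are measurable real functions of $F$. The signs of the $q_i$ are immaterial throughout.

The first lemma lets us read off $F$ and $Q$ from any simultaneous diagonalization.

**Lemma 2.1** *Suppose that $Y=UK$ and $XHH^t=ZK$, where $K$ is $k\times p$, $U^tU=I_k$, and $Z^tZ=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_1\ge\dots\ge\lambda_k$. Then, for $i\le\ell$, we have $\lambda_i=f_i$ and the $i$-th row of $K$ is $\pm q_i^t$.*

**Proof.** Since $K^tK=V$, the $k\times k$ matrix $O=KHL^{-1/2}$ is orthogonal. Since $K=U^tY$, we have $K=KHH^t=OL^{1/2}H^t$. Moreover $XHL^{-1/2}=ZO$, which gives $PFP^t=O^t\Lambda O$. The eigenvalues $f_i$ are simple, so $\lambda_i=f_i$ and the $i$-th columns of $O^t$ and $P$ agree up to sign. Multiplying these columns by $HL^{1/2}$ gives the assertion. $\square$

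The second lemma is the only distributional calculation that we need.

**Lemma 2.2** *Let $\gamma\in\mathbb R^k$ have density proportional to*

$$
|c^t\gamma|^{N-k}\exp\big(-\tfrac12\gamma^t\Omega\gamma+b^t\gamma\big),
$$

*where $b,c\in\mathbb R^k$, $c\ne0$ and $\Omega$ is positive definite. Then the law of $\gamma^t\Omega\gamma$ is a mixture of $\chi^2_{N+2j}$, $j=0,1,\dots$. In particular $E[\gamma^t\Omega\gamma]\ge N$, with equality if $b=0$.*

**Proof.** Replacing $\gamma$ by $\Omega^{1/2}\gamma$, we may assume $\Omega=I_k$. Write $\gamma=ru$ with $r>0$ and $\|u\|=1$, and let $du$ denote surface measure (counting measure if $k=1$). The density of $r$ is proportional to

$$
r^{N-1}e^{-r^2/2}\int|c^tu|^{N-k}e^{r\,b^tu}\,du
=\sum_{j=0}^\infty r^{N+2j-1}e^{-r^2/2}\int|c^tu|^{N-k}\frac{(b^tu)^{2j}}{(2j)!}\,du,
$$

because the odd terms of the exponential series cancel under $u\mapsto-u$. The $j$-th term is a nonnegative multiple of the density of $(\chi^2_{N+2j})^{1/2}$. If $b=0$, only the term $j=0$ remains. $\square$

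### 2.2 The key inequality

Define

$$
T_i=(1+f_i)\,q_i^t\Sigma^{-1}q_i,\qquad i=1,\dots,\ell.
$$

Inequality (2.3) below is Theorem 3.1 of Tsukuma and Kubokawa (2014), with measurability in place of absolute continuity.

**Theorem 2.1** *In the model (1.1), for all $n$, $p$, $m$, $\Theta$ and positive definite $\Sigma$,*

$$
E[T_i\mid F]\ge N\quad\text{almost surely},\qquad i=1,\dots,\ell. \tag{2.2}
$$

*Consequently, if $\Phi(F)$ is an $\ell\times\ell$ diagonal matrix with nonnegative measurable diagonal entries $\phi_i(F)$, then*

$$
E\big[\mathrm{tr}\,\Sigma^{-1}Q(I_\ell+F)\Phi(F)Q^t\big]\ge\{(n\vee p)+m\}\,E[\mathrm{tr}\,\Phi(F)], \tag{2.3}
$$

*where the value $+\infty$ is allowed.*

**Proof.** *Step 1: Block coordinates.* Stack the data as $W=\binom YX$ and put $M=E[W]$. Let $W_1$ consist of the first $k$ rows of $W$, and $W_2$ of the other $n+m-k$ rows. The leading $k\times k$ block $G$ of $W$ is almost surely invertible, so there is a unique $C$ such that

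$$
W_1=GJ,\qquad J=(I_k,\ C).
$$

The rows of $J$ form a basis of the row space of $Y$. The rows of $J_0=(-C^t,\ I_{p-k})$ form a basis of its orthogonal complement. Thus there are unique $B$ and $S$ such that

$$
W_2=BGJ+SJ_0.
$$

When $k=p$, the matrices $C$, $S$ and $J_0$ are absent and $J=I_p$.

These formulas give a smooth bijection between the tuples $(G,C,B,S)$ with $\det G\neq0$ and the matrices $W$ with invertible leading block. The map $(G,C)\mapsto W_1=(G,GC)$ has Jacobian $|\det G|^{p-k}$. For fixed $(G,C)$, the map $(B,S)\mapsto W_2$ acts linearly on each of $n+m-k$ rows, with determinant $\det G\cdot\det\binom J{J_0}$. Since $(p-k)+(n+m-k)=N-k$,

$$
dW=|\det G|^{N-k}\,h(C)\,dG\,dC\,dB\,dS \tag{2.4}
$$

for a positive function $h$. We also have

$$
W=AGJ+W_0,\qquad WHH^t=AGJ,\qquad\text{where } A=\binom{I_k}{B},\quad W_0=\binom{0}{SJ_0}. \tag{2.5}
$$

From now on we condition on $\omega=(B,C,S)$. This fixes $A$, $J$ and $W_0$.

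*Step 2: Diagonalization.* Split $A$ into its first $n$ rows $A_Y$ and its last $m$ rows $A_X$. As $A_Y$ contains the block $I_k$, the matrix $A_Y^tA_Y$ is positive definite. Hence there is an invertible $D$, depending only on $\omega$, such that

$$
D^tA_Y^tA_YD=I_k,\qquad D^tA_X^tA_XD=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k),
$$

with $\lambda_1\ge\dots\ge\lambda_k\ge0$. Put $\Gamma=D^{-1}G$ and denote its rows by $\gamma_1^t,\dots,\gamma_k^t$. By (2.5),

$$
Y=YHH^t=(A_YD)\,\Gamma J,\qquad XHH^t=(A_XD)\,\Gamma J.
$$

Lemma 2.1 with $K=\Gamma J$ gives $f_i=\lambda_i$ and $q_i=\pm J^t\gamma_i$ for $i\le\ell$. Therefore $F$ is a function of $\omega$. In terms of the positive definite matrices $\Omega_i=(1+\lambda_i)J\Sigma^{-1}J^t$, $i\le k$, we get

$$
T_i=\gamma_i^t\Omega_i\gamma_i,\qquad i\le\ell.
$$

*Step 3: One row at a time.* The density of $W$ is proportional to $\exp\{-\frac12\mathrm{tr}(W-M)\Sigma^{-1}(W-M)^t\}$. Substitute $W=AD\Gamma J+W_0$, and use (2.4) and $D^tA^tAD=I_k+\Lambda$. The linear change $G=D\Gamma$ has constant Jacobian given $\omega$, so the conditional density of $\Gamma$ is proportional to

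$$
|\det\Gamma|^{N-k}\prod_{i=1}^k\exp\big(-\tfrac12\gamma_i^t\Omega_i\gamma_i+b_i^t\gamma_i\big),
$$

where $(b_1,\dots,b_k)=J\Sigma^{-1}(M-W_0)^tAD$ depends only on $\omega$ and the parameters.

Fix $i\le\ell$ and condition also on all the rows $\gamma_j$, $j\ne i$. Expansion along the $i$-th row gives $\det\Gamma=c^t\gamma_i$, where the cofactor vector $c$ is now fixed and is nonzero almost surely. Thus $\gamma_i$ has a density of the form in Lemma 2.2, and

$$
E[T_i\mid\omega,\ \gamma_j\ (j\ne i)]\ge N.
$$

Since $F$ is a function of $\omega$, (2.2) follows. Finally, the trace on the left of (2.3) equals $\sum_i\phi_i(F)T_i$, so (2.2) implies (2.3). $\square$

**Remark 2.1** The constant $N$ cannot be increased for any $n$, $p$, $m$. Indeed, if $\Theta=0$ and $\Sigma=I_p$, then $M=0$ and $J\Sigma^{-1}W_0^t=0$. All the $b_i$ then vanish, and equality holds in (2.2) and (2.3).

### 2.3 Improvement by truncation

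For $\Psi$ as in (2.1), let $[\Psi]^{TR}$ be the diagonal matrix with entries

$$
\psi_i^{TR}=\min\Big\{\psi_i,\ \frac{n\vee p}{N}(1+f_i)-1\Big\},
$$

and denote the difference in loss by

$$
\Delta=L_V(\widehat\Sigma(\Psi),\Sigma)-L_V(\widehat\Sigma([\Psi]^{TR}),\Sigma).
$$

The next result contains Theorem 3.3 of Tsukuma and Kubokawa (2014). Their assumptions that $\psi_i$ be absolutely continuous and that $\psi_i\ge-1$ are not needed.

**Theorem 2.2** *In the model (1.1), for all $n$, $p$, $m$ and every measurable $\Psi$,*

$$
E[\Delta\mid F]\ge Nc_0^2\sum_{i=1}^\ell\frac{(\psi_i-\psi_i^{TR})^2}{1+f_i}\quad\text{almost surely}. \tag{2.6}
$$

*Hence the risk of $\widehat\Sigma([\Psi]^{TR})$ under the loss (1.2) never exceeds that of $\widehat\Sigma(\Psi)$. If $\Pr([\Psi]^{TR}\ne\Psi)>0$, it is strictly smaller unless both risks are infinite. Even in that case, $E[\Delta]>0$ whenever this expectation exists.*

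**Proof.** From $VV^+Q=Q$ and $Q^tV^+Q=I_\ell$ we obtain

$$
\widehat\Sigma(\Psi)V^+\widehat\Sigma(\Psi)=c_0^2\{V+Q(2\Psi+\Psi^2)Q^t\},\qquad
\mathrm{tr}\,\widehat\Sigma(\Psi)V^+=c_0(k+\mathrm{tr}\,\Psi).
$$

Up to terms free of $\Psi$, the loss is therefore

$$
\sum_{i=1}^\ell\Big\{\frac{x_i^2\,T_i}{1+f_i}-2x_i\Big\},\qquad x_i=c_0(1+\psi_i).
$$

Truncation lowers $x_i$ by $d_i=c_0(\psi_i-\psi_i^{TR})\ge0$, and when $d_i>0$ the new value is $(1+f_i)/N$. Consequently

$$
\Delta=\sum_{i=1}^\ell\Big\{\frac{d_i^2\,T_i}{1+f_i}+2d_i\Big(\frac{T_i}{N}-1\Big)\Big\}. \tag{2.7}
$$

The $d_i$ are finite functions of $F$ and $\Delta\ge-2\sum_id_i$, so $E[\Delta\mid F]$ is well defined. Applying (2.2) to (2.7) proves (2.6).

Add the conditional expected loss of the truncated estimator, which is nonnegative, to both sides of (2.6) and take expectations. The risk of $\widehat\Sigma(\Psi)$ is then at least the risk of $\widehat\Sigma([\Psi]^{TR})$ plus

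$$
N\,E\Big[\sum_{i=1}^\ell\frac{d_i^2}{1+f_i}\Big].
$$

This quantity is positive if $\Pr([\Psi]^{TR}\ne\Psi)>0$. By (2.6) it is also a lower bound for $E[\Delta]$ whenever $E[\Delta]$ exists. $\square$

The Stein type and Haff type estimators considered by Tsukuma and Kubokawa (2014) correspond to

$$
\psi_i^{ST}=\frac{k-2i+1}{|n-p|+2i-1},\qquad \psi_i^{HF}=\frac{af_i}{\mathrm{tr}\,F}\quad(a>0).
$$

In both cases $\psi_1\ge0$, whereas $\psi_1^{TR}<0$ on the event $f_1<m/(n\vee p)$, which has positive probability. This gives their Corollary 3.1.

**Corollary 2.1** *Under the loss (1.2), truncation strictly improves both $\widehat\Sigma(\Psi^{ST})$ and $\widehat\Sigma(\Psi^{HF})$, in the sense of Theorem 2.2.*

## 3 Extensions

The truncation results in Section 4 of Tsukuma and Kubokawa (2014) also follow from (2.2).

### 3.1 Linear mixed models

Replace the law of $X_i$ in (1.1) by $\mathcal N_p(0,\Sigma+\Sigma_A)$, where $\Sigma_A$ is nonnegative definite. This is the marginal model obtained from independent random effects $\theta_i\sim\mathcal N_p(0,\Sigma_A)$. Theorem 2.1 gives $E[T_i\mid F,\Theta]\ge N$, and averaging over $\Theta$ given $F$ yields (2.2). Thus Theorems 2.1 and 2.2 hold for estimation of $\Sigma$ in this model.

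### 3.2 The precision matrix

In the model (1.1), consider estimation of $\Sigma^{-1}$ under the nonnegative loss $\mathrm{tr}[\{(\delta-\Sigma^{-1})V\}^2]$ by

$$
\delta(\Psi)=c_0^{-1}(V^++V^+Q\Psi Q^tV^+).
$$

Let $\Psi^*$ be the diagonal matrix with entries $\psi_i^*=\max\{\psi_i,\ c_0N/(1+f_i)-1\}$.

**Proposition 3.1** *For all $n$, $p$, $m$ and every measurable $\Psi$, the risk of $\delta(\Psi^*)$ under this loss never exceeds that of $\delta(\Psi)$. If $\Pr(\Psi^*\ne\Psi)>0$, it is strictly smaller unless both risks are infinite.*

**Proof.** Up to terms free of $\Psi$, the loss of $\delta(\Psi)$ is

$$
\sum_{i=1}^\ell\Big\{y_i^2-\frac{2y_iT_i}{1+f_i}\Big\},\qquad y_i=(1+\psi_i)/c_0.
$$

Truncation raises $y_i$ by $e_i=(\psi_i^*-\psi_i)/c_0\ge0$, and when $e_i>0$ the new value is $N/(1+f_i)$. The loss of $\delta(\Psi)$ minus that of $\delta(\Psi^*)$ is therefore

$$
\sum_{i=1}^\ell\Big\{e_i^2+\frac{2e_i(T_i-N)}{1+f_i}\Big\}.
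$$

By (2.2), its conditional expectation given $F$ is at least $\sum_ie_i^2$. The conclusion follows as in Theorem 2.2. $\square$
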